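# THE INFORMATION VALUE OF SEARCH IN EXPOSURE-WEIGHTED RISK CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A certification procedure often has many candidate policies and needs to approve only one. We determine how far a valid search can reduce the sample cost of certifying a policy fixed in advance. We fix the risk cap, the false-certification level $\delta$, and a target power above $2\delta$, and we allow all candidates to fail on the same input. Returning one of $M$ candidates can then be cheaper than certifying the easiest of them by a factor of order $\sqrt M$. No bounded population permits a larger saving. For a specified population, a quadratic program gives the optimal budget within a factor $O(\log 2M)$. The corresponding selector is randomized and has finite-sample validity under every joint law. Procedures that combine marginal p-values under arbitrary dependence save only a factor $O(\log 2M)$. For independent three-point candidates, we also let the risk margin vanish and then let $M$ grow. With equal risks, level .05, and power .8, the optimal budget is about $1.77/\sqrt M$ times the single-policy optimum. With only an upper bound on the risks, the ratio has order $(\log M)^{-3}$.

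## 1 Introduction

A practitioner who asks for a risk certificate rarely holds just one policy. Different models, thresholds, and gates produce a family of candidates, and deployment can begin once any of them is approved. The relevant budget is the number of observations needed to return some candidate while rarely returning an unsafe one.

Anonymous (2027) solves the problem for one candidate. For mean exposure $\mu$, risk $r$, and risk cap $\alpha>r$, a three-point experiment gives the exact minimax budget $n^\star(\mu,r)$, of order $\log(1/\delta)/[\mu\,\mathrm{kl}(r,\alpha)]$. That paper then searches among candidates with fixed-sequence, Bonferroni, and Holm procedures, and it treats search as a further source of loss. Its benchmark controls the chance that a *named* unsafe policy passes. Its selection guarantee controls the chance that the *returned* policy is unsafe. The second requirement can be much cheaper to meet.

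Suppose that $M$ candidates are all slightly safe and that their errors are uncorrelated. A sample that cannot vouch for any named candidate can still show that the risks are close, in mean square, to their anticipated values. Only a small fraction of the candidates can then be unsafe, so a random draw is a valid certificate. Because this check pools evidence across candidates, it needs fewer observations by a factor of order $\sqrt M$.

Our contributions, under the assumptions of Section 3, are:

- **The largest possible saving from search.** We construct a selector that attains the factor $\sqrt M$ and prove that no selector does better on any population. The same arguments determine each population's budget within a logarithmic factor (Section 4).
- **A limit on marginal testing.** With any choice of single-policy tests, a p-value correction that allows arbitrary dependence saves at most a logarithmic factor (Section 5).
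- **Sharp budgets at small margins.** For many independent three-point candidates, we find the exact constant when risks are equal and the exact order when they are only bounded above (Section 6).

## 2 Related Work

Learn-then-Test reduces policy selection to family-wise error control (Angelopoulos et al., 2025). Anonymous (2027) gives the exact budget for one exposure-weighted policy, and we borrow its centered variable and its rare-contamination device. Wu & Rus (2026) study the information cost of one stopping policy, including policies that draw a new rule for each case. Our selector draws once, and the drawn candidate must itself be safe.

The probability of at least one rejection is an established power criterion. Rosset et al. (2022) optimize it for exchangeable simple hypotheses and give explicit procedures for three normal means. Dubey & Huo (2026) optimize average power for larger product families. We seek sample complexity as a function of $M$, with validity over all joint laws. In bandit problems with several correct answers, the easiest answer determines the cost as $\delta\to0$ (Degenne & Koolen, 2019). Our savings arise at fixed $\delta$.

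The closest work in method is Cieślak & Czyżewski (2026). They study the opposite task of refuting every rule in a menu, where a richer menu raises the cost. They also contrast a square-root testing rate with a moment-matching rate under unknown heterogeneity. Our lower bounds must additionally control the index that the selector chooses from the data.

Our tools are established ones. The selector uses a quadratic U-statistic like that of Chen & Qin (2010). The general lower bound uses the tilts of stochastic localization (Eldan, 2013). Section 6 uses Gaussian mixtures (Ingster & Suslina, 2003) and moment matching (Lepski et al., 1999). Its signal scale $(\log M)^{-3/2}$ also appears, through Chebyshev polynomials, in estimating the minimum of Gaussian means (Carpentier et al., 2021).

## 3 The Budget for Returning One Policy

We first extend the single-policy budget to a family. An observation $X$ lies in a measurable space $\mathcal X$. Candidate $j\in\{1,\dots,M\}$ assigns it an exposure $e_j(X)\in[0,1]$ and a unit loss $L_j(X)\in[0,1]$. Put
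$$Z_j=e_j(\alpha-L_j)\in[\alpha-1,\alpha].$$
The risk $\mathbb E[e_jL_j]/\mathbb E[e_j]$ exceeds $\alpha$ exactly when $\mathbb EZ_j<0$. We then call candidate $j$ *unsafe*.

**Assumption 1** (Frozen candidates and unrestricted populations). *The candidates are fixed before certification. Observations are i.i.d. and independent of all auxiliary coins. Every law on $\mathcal X$ is admissible, and $\mathcal X$ contains a point $x_\dagger$ with $e_j=L_j=1$ for all $j$.*

The point $x_\dagger$ may have probability zero. We use it only in lower bounds.

A *selector* maps $n$ observations and its coins to one candidate or to an empty return. It is *valid* if, under every law, it returns an unsafe candidate with probability at most $\delta$. Choosing any member of a valid certified set gives a valid selector, so our lower bounds also cover set-valued certificates.

Fix $\alpha,\delta,\beta\in(0,1)$ with $2\delta<1-\beta$. Constants, including those in $\asymp$, depend only on these three numbers. For a class $\mathcal A$ of populations, let $n_{\rm sel}(\mathcal A)$ be the least $n$ at which some valid selector returns a candidate with probability at least $1-\beta$ under every $P\in\mathcal A$. Write $n_{\rm sel}(P)$ when $\mathcal A=\{P\}$. As with $n^\star$, the design may use the specified alternative.

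Given $P$, let $d_j=\mathbb E_PZ_j$, $\Sigma=\operatorname{Cov}_P(Z)$, and $\sigma_j^2=\Sigma_{jj}$. Assume that $J=\{j:d_j>0\}$ is nonempty. For a probability vector $w$ on $J$, put
$$\mathcal E(w)=\sum_{i,j\in J}w_iw_j\frac{\Sigma_{ij}^2}{d_i^2d_j^2},\qquad \mathcal R(w)=\sum_{j\in J}\frac{w_j}{d_j^2}.$$
We compare two cost scales:
$$\kappa(P)=\min_{j\in J}\Big\{\frac{\sigma_j^2}{d_j^2}+\frac1{d_j}\Big\},\qquad \mathcal C(P)=\min_w\sqrt{\mathcal E(w)+\mathcal R(w)}.$$
Finally, $Q_{\mu,r}$ denotes the three-point law with probabilities $1-\mu$, $\mu(1-r)$, and $\mu r$ on $(e,L)=(0,0),(1,0),(1,1)$.

## 4 How Much Search Can Save

With these scales defined, we can bound the budget on every population.

**Theorem 1** (Finite-sample cost of selection). *Under Assumption 1 and $2\delta<1-\beta$, there is $c=c(\alpha,\delta,\beta)>0$ such that, for every $M$ and every $P$ with $J\ne\varnothing$,*
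$$c\max\Big\{\frac{\kappa(P)}{\sqrt M},\ \frac{\mathcal C(P)}{\log 2M},\ \frac1{\max_jd_j}\Big\}\le n_{\rm sel}(P)\le\Big\lceil\frac{40\,\mathcal C(P)}{\delta\beta}\Big\rceil .$$

Applied to one-element families, the theorem shows that $\kappa(P)$ is the order of the budget for the easiest candidate tested alone. A fixed sequence returns only when its first candidate passes, so it needs this many observations under any order. The first lower bound limits the saving from any other search to order $\sqrt M$.

### 4.1 A selector that checks the family

Fix weights $w$ and design margins $\bar d_j\in(0,\alpha]$ before certification. Define
$$Y(x)=\Big(\sqrt{w_j}\,\frac{Z_j(x)-\bar d_j}{\bar d_j}\Big)_{j:\,w_j>0},\qquad T_m=\frac1{n(n-1)}\sum_{i\ne k}\langle Y(X_i),Y(X_k)\rangle^m\quad(m=1,2).$$
The selector draws a candidate from $w$ and returns it when
$$T_1\le\delta/2\qquad\text{and}\qquad T_2\le\delta^2n^2/800.\tag{1}$$

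**Proposition 2** (Validity and power). *If $n\ge(20/\delta)(\sum_jw_j/\bar d_j^2)^{1/2}$, selector (1) is valid. It then returns with probability at least $1-\beta$ under every law with $|\mathbb EY|^2\le\delta/4$ and $\|\mathbb EYY^\top\|_F\le\delta\beta n/40$.*

The statistic $T_1$ estimates $|\mathbb EY|^2$, which is at least the total weight of the unsafe candidates. The statistic $T_2$ detects populations on which $T_1$ is too noisy. Taking $\bar d=d$ and the optimal $w$ gives $\mathbb EY=0$ and $\|\mathbb EYY^\top\|_F^2=\mathcal E(w)$, which proves the upper bound in Theorem 1. Appendix A proves the proposition.

### 4.2 A lower bound that survives selection

A two-point argument makes one candidate unsafe, and the selector can simply avoid that candidate. We need a random population under which every candidate remains unsafe with probability near one half after the data are seen.

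**Lemma 3** (Random tilts). *Let $0<\eta\le1/4$, $0<b\le1/2$, and $n\ge1$. Let $v:\mathcal X\to\mathbb R^k$ be measurable, with $\mathbb E_Pv=0$ and $|v|\le b$. Put $S=\mathbb E_Pvv^\top$ and $a_j=\mathbb E_P[Z_jv]$. Suppose that*

1. *$n\|S\|_F\le\eta^2$;*
2. *$d_j\le\eta|a_j|+\eta/n$ for every $j$;*
3. *$M\big(3n\|S\|_{\rm op}/(\eta b)\big)^{\eta/b}\le\eta$.*

*Under Assumption 1, every valid selector using $n$ observations returns under $P$ with probability at most $2\delta+18\eta+\sqrt{10\eta/(1-\alpha)}$.*

The first condition hides the tilt. The second lets it erase any candidate's margin. The third prevents the data from identifying a candidate that the tilt favored. Appendix B proves the lemma and obtains the three lower bounds from three choices of $v$.

### 4.3 Populations that attain the limit

The upper and lower bounds meet in two different kinds of family.

**Corollary 4** (The square-root saving is attained). *Keep the assumptions of Theorem 1.*

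*(a) Suppose every $(e_j,L_j)$ has law $Q_{\mu,r}$ and the $Z_j$ are pairwise uncorrelated. Uniformly over $M\ge1$, $0<\mu\le1$, and $0\le r<\alpha$,*
$$n_{\rm sel}(P)\asymp\frac1{\sqrt M\,\mu\,\mathrm{kl}(r,\alpha)}+\frac1{\mu(\alpha-r)}.$$
*A selector that knows neither $\mu$ nor $r$ attains this order.*

*(b) For every $M$, there is a population and a family of $M$ nested thresholds on one score with $n_{\rm sel}(P)\asymp\kappa(P)/\sqrt M$.*

In part (a), search divides the single-policy information cost by $\sqrt M$ until the second term takes over. That term is the cost of excluding a rare input on which all candidates fail. It dominates at zero risk, where search gives no gain in order.

## 5 Marginal Tests and Joint Evidence

Selector (1) uses the joint behavior of the candidates. We now show that marginal evidence cannot give the same saving.

A *marginal selector* computes $p_1,\dots,p_M$, where $p_j$ is super-uniform whenever $j$ is unsafe. It decides whether to return from these values and independent coins. Its rule must return with probability at most $\delta$ under every joint law with super-uniform marginals. This class includes Bonferroni, Holm, and independently ordered fixed sequences, with any sampling or betting test.

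**Proposition 5** (Logarithmic limit for marginal selectors). *Under the assumptions of Theorem 1, a marginal selector that returns with probability at least $1-\beta$ under $P$ needs $n\ge c\,\kappa(P)/\log 2M$.*

In Corollary 4(a) with $\alpha-r\le M^{-1/2}$, every such procedure therefore exceeds the optimal budget by a factor of order at least $\sqrt M/\log 2M$. Appendix C gives the proof.

## 6 Sharp Budgets at Small Margins

The preceding bounds leave the constant unspecified, and their power guarantees use specified or equal margins. We address both points for independent candidates. On $\mathcal X=([0,1]^2)^M$, let
$$\mathcal A_==\{Q_{\mu,r}^{\otimes M}\},\qquad \mathcal A_\le=\{Q_{\mu,r_1}\otimes\dots\otimes Q_{\mu,r_M}:0\le r_j\le r\}.$$
Selectors may use $\mu$ and $r$ but must remain valid under all joint laws. Write $z_u=\Phi^{-1}(1-u)$ and
$$t^\star=\sup_{\delta<f<1}\frac{1-f}{f}\,(z_\beta+z_{\delta/f})\in(0,\infty).$$

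**Theorem 6** (Equal and unequal risks). *Fix $\mu\in(0,1]$ and assume $2\delta<1-\beta$. Let $\rho_M(\mathcal A)$ be either the lower or the upper limit of $n_{\rm sel}(\mathcal A)/n^\star(\mu,r)$ as $r\uparrow\alpha$. Then, as $M\to\infty$,*
$$\sqrt M\,\rho_M(\mathcal A_=)\longrightarrow\frac{\sqrt2\,t^\star}{(z_\delta+z_\beta)^2},\qquad \rho_M(\mathcal A_\le)\asymp(\log M)^{-3}.$$

At $\delta=.05$ and $\beta=.2$, numerical evaluation gives $t^\star\approx7.74$, near $f=.11$. The first limit is then about $1.77$. Table 1 collects the rates, and Appendix D proves them.

**Table 1:** Best budget relative to $n^\star$ in the limit of Theorem 6.

| Selectors allowed | Power required on | Relative budget |
|---|---|---|
| Fixed sequence | $\mathcal A_=$ or $\mathcal A_\le$ | $\Theta(1)$ |
| Marginal | $\mathcal A_=$ or $\mathcal A_\le$ | $\Theta(1/\log M)$ |
| All valid | $\mathcal A_\le$ | $\Theta(1/\log^3M)$ |
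| All valid | $\mathcal A_=$ | $\Theta(1/\sqrt M)$ |

## 7 Discussion and Conclusion

The three-point budget is exact for a named policy, but it is not a lower bound for policy selection. Search can reduce the cost by order $\sqrt M$ and by no more. The polynomial saving requires joint evidence, and it becomes polylogarithmic when the risks are only bounded above.

These results have several limits. Identical candidates give no saving, and the nested example needs margins exponentially small in $M$. Our guarantee averages over the final draw, so it does not allow redrawing or choosing by utility. The sufficient budget grows as $1/\delta$, its constant is conservative, and we report no experiments. We have not determined the best power of $\log 2M$ between $\mathcal C(P)$ and $n_{\rm sel}(P)$ for general populations.

## A The Selector and the Extremal Examples

### A.1 Validity and power

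*Proof of Proposition 2.* Put $R^2=\sum_jw_j/\bar d_j^2$ and $h_0=\delta n/20$, so that $R\le h_0$. Since $|Z_j-\bar d_j|\le1$, we have $|Y|\le R$. Fix any law, and write $m=\mathbb EY$, $S=\mathbb EYY^\top$, and $h=\|S\|_F$. Then $\mathbb ET_1=|m|^2$ and $\mathbb ET_2=h^2$.

A U-statistic of order two has variance at most $4\zeta_1/n+4\zeta_2/n^2$. Here $\zeta_2$ is the variance of its kernel, and $\zeta_1$ is the variance of the kernel's conditional mean given one argument (Hoeffding, 1948). For $T_1$, we have $\zeta_1\le m^\top Sm\le h|m|^2$ and $\zeta_2\le h^2$. For $T_2$, we have $\zeta_1\le\mathbb E(Y^\top SY)^2\le R^2h^3$ and $\zeta_2\le R^4h^2$.

Let $f$ be the total weight of the unsafe candidates. Each has $m_j^2\ge w_j$, so $f\le|m|^2$. The probability of an unsafe return is $f$ times the probability of (1). We may therefore assume $f>\delta$.

If $h>h_0$, put $x=R^2/(nh)\le\delta/20$. Passing requires $T_2\le h_0^2/2\le h^2/2$. By Chebyshev's inequality, this has probability at most $16(x+x^2)\le\delta$.

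If $h\le h_0$, put $x=h/(n|m|^2)\le\delta/(20f)$. Passing requires $T_1\le|m|^2/2$, which has probability at most $16(x+x^2)\le\delta/f$. The selector is therefore valid.

For power, put $x=h/(\delta n)\le\beta/40$. Since $|m|^2\le\delta/4$, Chebyshev's inequality gives $\Pr(T_1>\delta/2)\le16x+64x^2$. Markov's inequality gives $\Pr(T_2>h_0^2/2)\le800x^2$. The sum is at most $.4\beta+.54\beta^2<\beta$. □

### A.2 Matching examples

*Proof of Corollary 4.* Put $\alpha_0=\min\{\alpha,1-\alpha\}$. Since $1/d_j\ge1$, we always have $\kappa\ge\min_{j\in J}\mathbb EZ_j^2/d_j^2$.

(a) Here $d=\mu(\alpha-r)$, $\alpha_0^2\mu\le\mathbb EZ_j^2\le\mu$, and $\mathrm{kl}(r,\alpha)\asymp(\alpha-r)^2$. The first and third bounds of Theorem 1 give the lower bound. Uniform weights give $\mathcal C\le N:=\sigma^2/(\sqrt Md^2)+1/d$, and hence the upper bound.

Without knowledge of $(\mu,r)$, take $2n$ observations. Let $\hat d$ be the average of all $Z_j(X_i)$ over the first half. Return nothing if $\hat d<20/(\delta n)$. Otherwise run (1) on the second half, with uniform weights and $\bar d_j=\hat d$. Validity holds conditionally on $\hat d$.

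The variance of $\hat d$ is $\sigma^2/(nM)$. If $n\ge CN$ with $C$ large, then $|\hat d-d|\le\sqrt\delta\,d/4$ with probability at least $1-\beta/2$. On that event the second stage runs, $|\mathbb EY|^2=(d/\hat d-1)^2\le\delta/4$, and $\|\mathbb EYY^\top\|_F\le2N$. Apply Proposition 2 with $\beta/2$.

(b) Let $X=(U,L)\in[0,1]\times\{0,1\}$, $e_j=\mathbf 1\{U\le4^{-j}\}$, and $L_j=e_jL$. The point $x_\dagger=(0,1)$ satisfies Assumption 1. Under $P$, let $U$ be uniform and
$$\Pr(L=1\mid U)=\alpha-\gamma\max\{U,4^{-M}\}^{-1/2},\qquad\gamma=\alpha2^{-M}/\sqrt M.$$
Then $d_j=\gamma(2^{1-j}-2^{-M})\in[\gamma2^{-j},\gamma2^{1-j}]$, so $\kappa\ge\alpha_0^2/(4\gamma^2)$. For $i\le j$, we have $|\Sigma_{ij}|=|\mathbb E[(Z_i-d_i)Z_j]|\le4^{-j}$. Thus $|\Sigma_{ij}|/(d_id_j)\le\gamma^{-2}2^{-|i-j|}$. Uniform weights give $\mathcal E\le5/(3M\gamma^4)$ and $\mathcal R\le4^M/\gamma^2\le1/(M\gamma^4)$. Hence $\mathcal C=O(\kappa/\sqrt M)$, and Theorem 1 gives both directions. □

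## B Necessary Data for Every Population

Write $\Delta_x$ for the point mass at $x$ and $\varphi$ for the standard Gaussian density.

### B.1 The random-tilt argument

We compare two joint laws of a tilt and a sample. Validity controls one of them. Under the other, the tilt has a Gaussian component that is independent of the selector.

*Proof of Lemma 3.* Put $s=\|S\|_F$, $V=\sum_iv(X_i)$, and $\tau=3\eta/((1-\alpha)n)$. For $g\in\mathbb R^k$, define
$$\ell_g(x)=e^{\langle g,v(x)\rangle-|v(x)|^2/2},\qquad\Lambda(g)=\mathbb E_P\ell_g,\qquad P_g=\frac{\ell_gP+\tau\Delta_{x_\dagger}}{\Lambda(g)+\tau}.$$
Candidate $j$ is unsafe under $P_g$ exactly when $\mathbb E_P[Z_j\ell_g]<3\eta/n$.

Under $\mathbb A$, draw the sample from $P^{\otimes n}$ and put $g=V+G$, with $G\sim N(0,I)$ independent. Under $\mathbb B$, draw $g\sim N(0,I)$ and then draw the sample from $P_g^{\otimes n}$. Both laws include the selector's coins. Let $B$ be the event that the selector returns a candidate that is unsafe under $P_g$. Validity gives $\mathbb B(B)\le\delta$. All expectations below are under $\mathbb A$.

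*Step 1: moment bounds.* For $|y|\le1$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ and $ns\le1$ give
$$\mathbb Ee^{\langle y,V\rangle}\le\exp(n\,y^\top Sy)\le1+2n\,y^\top Sy.\tag{2}$$
Let $X'\sim P$ be independent of everything else, and put $v'=v(X')$ and $A=\langle V,v'\rangle$. Since $\mathbb EA=0$ and $\mathbb Ev'^\top Sv'=s^2$, applying (2) to $v'$ and $2v'$ gives
$$\mathbb E(e^A-1-A)\le2ns^2,\qquad\mathbb E(e^A-1)^2\le8ns^2.\tag{3}$$

*Step 2: the two laws are close.* Relative to $dg\otimes P^{\otimes n}$, the law $\mathbb A$ has density $\varphi(g-V)$. The law $\mathbb B$ is at least the measure with density
$$\frac{\varphi(g)\prod_i\ell_g(X_i)}{(\Lambda(g)+\tau)^n}=\frac{\varphi(g-V)\,e^{U}}{(\Lambda(g)+\tau)^n},\qquad U=\sum_{i<l}\langle v(X_i),v(X_l)\rangle.$$
Now $\mathbb EU=0$ and $\mathbb E\Lambda(g)=\mathbb Ee^A\le1+2ns^2$. Jensen's inequality gives
$$\mathrm{KL}(\mathbb A\|\mathbb B)\le n\log(1+2ns^2+\tau)\le5\eta/(1-\alpha).\tag{4}$$

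*Step 3: the tilted margin is nearly linear.* Let $j$ be the returned index, with $j=1$ on an empty return. It is independent of $G$. Let $\mathbb E'$ integrate over $X'$ alone, and put $Z_j'=Z_j(X')$ and $H(x)=\ell_G(x)-1-\langle G,v(x)\rangle$. Since $\ell_g(X')=e^A\ell_G(X')$,
$$\mathbb E'[Z_j'\ell_g(X')]=d_j+\langle a_j,V+G\rangle+R_1+R_2+R_3,\tag{5}$$
where
$$R_1=\mathbb E'[Z_j'(e^A-1-A)],\quad R_2=\langle G,\mathbb E'[Z_j'(e^A-1)v']\rangle,\quad R_3=\mathbb E'[Z_j'e^AH(X')].$$
Using $|Z_j|\le1$, (3), and Cauchy–Schwarz, we obtain $\mathbb E|R_1|\le2ns^2$ and $\mathbb ER_2^2\le8ns^3$.

For $R_3$, take a second independent copy $X''$, and put $v''=v(X'')$ and $\xi=\langle v',v''\rangle$. Averaging over $G$ gives $\mathbb E_G[H(X')H(X'')]=e^\xi-1-\xi\in[0,\xi^2]$. By (2),
$$\mathbb ER_3^2\le\mathbb E\big[e^{\langle V,v'+v''\rangle}\xi^2\big]\le3s^2.$$
Together these bounds give $\mathbb E|R_1+R_2+R_3|\le7s\le7\eta^2/n$. The remainder therefore exceeds $\eta/n$ with probability at most $7\eta$.

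*Step 4: the returned candidate is often unsafe.* Choose unit vectors $u_i$ with $a_i=|a_i|u_i$. Bennett's inequality (Bennett, 1962) implies that a sum of independent centered variables bounded by $b$, with total variance at most $\nu$, exceeds $t$ with probability at most $(e\nu/(bt))^{t/b}$. Condition 3 thus gives $\mathbb A(\max_i\langle u_i,V\rangle>\eta)\le\eta$.

Given the sample and the coins, $\langle u_j,G\rangle\le-2\eta$ with probability at least $1/2-\eta$. Suppose this happens and neither exceptional event occurs. Then condition 2 bounds (5) by $2\eta/n$, so $j$ is unsafe.

If $p$ is the return probability under $P$, it follows that $\mathbb A(B)\ge p/2-9\eta$. Pinsker's inequality and (4) give $\mathbb A(B)\le\delta+\sqrt{5\eta/(2(1-\alpha))}$. Rearranging proves the lemma. □

### B.2 Three choices of tilt

*Proof of the lower bounds in Theorem 1.* Fix $\eta$ so small that the bound in Lemma 3 is below $1-\beta$. Validity at $\Delta_{x_\dagger}$ excludes $n=0$. In each case below, we verify the lemma's conditions for sufficiently small $c=c(\eta)$.

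*The bound $1/\max_jd_j$.* If $n\le\eta/\max_jd_j$, take $v=0$.

*The bound $\kappa/\sqrt M$.* Suppose $n\le c\kappa/\sqrt M$. Let $J_n=\{j:d_j>\eta/n\}$, which we may assume nonempty by the first case. Condition 2 is automatic outside $J_n$. For $j\in J_n$, we have $1/d_j\le\kappa/2$, so
$$\sigma_j^2\ge\kappa d_j^2/2\ge\kappa\eta^2/(2n^2).$$
Let $\zeta=((Z_j-d_j)/\sigma_j)_{j\in J_n}$, with covariance matrix $\Omega$. Take
$$v=t(I+\Omega)^{-1/2}\zeta,\qquad t^2=4/(\eta^2\kappa).$$
Then $|v|^2\le t^2\sum_{J_n}\sigma_j^{-2}\le8c^2/\eta^4$, so we can use $b=\eta/2$.

Since $S\preceq t^2I$, we have $n\|S\|_{\rm op}\le4c/(\eta^2\sqrt M)$ and $n\|S\|_F\le4c/\eta^2$. This gives condition 1. The left side of condition 3 is at most $(24c/\eta^4)^2$.

Finally, $x^2/(1+x)\ge(3x-1)/4$ for $x\ge0$, and $\Omega_{jj}=1$. Hence, for $j\in J_n$,
$$|a_j|^2=t^2\sigma_j^2\,[\Omega^2(I+\Omega)^{-1}]_{jj}\ge t^2\sigma_j^2/2\ge d_j^2/\eta^2,$$
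which gives condition 2.

*The bound $\mathcal C/\log2M$.* Put $L=\log(M/\eta)\asymp\log2M$ and $D=2L/\eta^2$. Let $w$ minimize $\mathcal E+D^2\mathcal R$, with minimum $F\ge\mathcal C^2$. Suppose $n\le c\sqrt F/L$. Form $Y$ from $w$ and $\bar d=d$, and take $v=2Y/(\eta\sqrt F)$. Then
$$|v|\le\frac2{\eta D}=\frac\eta L=:b,\qquad n\|S\|_F=\frac{4n\sqrt{\mathcal E(w)}}{\eta^2F}\le\frac{4c}{\eta^2L}.$$
Condition 1 follows. The left side of condition 3 is at most $M(12c/\eta^4)^L\le Me^{-L}=\eta$.

For $i\in J$, moving $w$ toward vertex $i$ cannot decrease the objective. Therefore
$$2\sum_jw_j\frac{\Sigma_{ij}^2}{d_i^2d_j^2}+\frac{D^2}{d_i^2}\ge2\mathcal E(w)+D^2\mathcal R(w)\ge F.$$
If the first term is at least $F/2$, then $|a_i|^2=4(\eta^2F)^{-1}\sum_jw_j\Sigma_{ij}^2/d_j^2\ge d_i^2/\eta^2$. Otherwise $d_i\le D\sqrt{2/F}\le\eta/n$. Candidates outside $J$ have $d_i\le0$. Condition 2 holds in every case. □

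## C The Limit for Marginal Selectors

We first bound the distribution of each p-value under $P$. We then turn their joint law into a null law for the combining rule.

*Proof of Proposition 5.* Fix $0<\eta\le1/4$ and put $s=\eta^{-1}\log(M/\delta)\ge2$. Suppose $1\le n\le\eta\kappa/(4s)$; at $n=0$ the return probability is at most $\delta$.

Fix $j$. Put $x=0$ if $d_j\le\eta/n$, and $x=d_j(Z_j-d_j)/\sigma_j^2$ otherwise. In the second case $\sigma_j^2\ge\kappa d_j^2/2$, so $\mathbb E_Px^2\le\eta/(2ns)$ and $|x|\le1/(2s)$. With $\tau=2\eta/((1-\alpha)n)$, candidate $j$ is unsafe under
$$Q=\frac{(1-x)P+\tau\Delta_{x_\dagger}}{1+\tau}.$$
Taylor's theorem gives $(1-x)^{1-s}\le1+(s-1)x+2s^2x^2$. Thus $\mathbb E_P(dP/dQ)^{s-1}\le(1+\tau)^se^{\eta s/n}$. Hölder's inequality on the sample space yields
$$\Pr\nolimits_P(p_j\le t)\le\psi(t):=Kt^{1-1/s},\qquad K=e^{\eta+2\eta/(1-\alpha)}.$$

Put $t_0=\delta/M$ and $E=\{\min_jp_j>t_0\}$. Draw the p-values under $P$. Keep them if $E$ holds and an independent coin of probability $t_0/\psi(t_0)$ succeeds. Otherwise replace them all by one.

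Because $\psi(t)/t$ decreases, the new values have super-uniform marginals. Hence $\Pr_P(E,\text{return})\le\delta\psi(t_0)/t_0=M\psi(t_0)$. Also $\Pr_P(E^c)\le M\psi(t_0)$. The return probability is at most $2M\psi(t_0)=2\delta Ke^\eta$, which is below $1-\beta$ for small $\eta$. □

## D The Small-Margin Limit

This section proves Theorem 6. We reduce it to a Gaussian selection problem and then solve that problem for each class.

### D.1 Transfer to Gaussian means

Put $\sigma_0^2=\mu\alpha(1-\alpha)$. For fixed $M$ and $\epsilon>0$, let $n(r)=\lceil\epsilon^2\sigma_0^2/(\mu(\alpha-r))^2\rceil$.

In the Gaussian problem we observe $W\sim N(\theta,I_M)$, and index $j$ is unsafe when $\theta_j\le0$. Let $f(\theta)$ be the unsafe fraction. The classes $\mathcal A_=$ and $\mathcal A_\le$ correspond to $\Theta=\{\epsilon\mathbf 1\}$ and $\Theta=[\epsilon,\infty)^M$.

**Lemma 7** (Transfer). *(a) Let $K\subset\mathbb R^M$ be a Borel set with Lebesgue-null boundary. Suppose $\sup_{\theta\in\mathbb R^M} f(\theta)\Pr_\theta(K)<\delta$ and $\inf_{\theta\in\Theta}\Pr_\theta(K)>1-\beta$. Then $n_{\rm sel}(\mathcal A)\le n(r)$ for all $r$ near $\alpha$.*

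*(b) Suppose $n_{\rm sel}(\mathcal A)\le n(r)$ along a sequence $r\uparrow\alpha$. For each finite $\Theta_0\subset\mathbb R^M$, some Gaussian selector is valid on $\Theta_0$ and returns with probability at least $1-\beta$ on $\Theta_0\cap\Theta$.*

*Proof.* (a) Let $W=\sqrt n\,\bar Z/\sigma_0$, where $\bar Z$ is the sample mean, and fix a large $B$. If $\max_jW_j>B$, return a maximizer. Otherwise return a uniform candidate, provided that $W\in K$, $\min_jW_j\ge-B$, and the sample covariance is entrywise within $n^{-1/4}$ of $\sigma_0^2I$.

By Hoeffding's inequality, the first branch errs with probability at most $Me^{-2B^2\sigma_0^2}$. For the second branch, take any sequence of laws. Along a subsequence, the unsafe set is constant, the covariance converges, and $\mathbb EW\to\theta\in[-\infty,\infty]^M$. If some $\theta_j$ is infinite or the limiting covariance differs from $\sigma_0^2I$, this branch has vanishing probability. Otherwise the central limit theorem bounds its limiting error by $f(\theta)\Pr_\theta(K)$. The selector is therefore valid for large $B$ and all $r$ near $\alpha$.

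For power, take such a subsequence within $\mathcal A$. If some $\theta_j=\infty$, the first branch returns with probability tending to one. Otherwise $\theta\in\Theta$ and the covariance is $\sigma_0^2I+O(n^{-1/2})$. The limiting return probability is then at least $\Pr_\theta(K)-M\Phi(-B)$, which exceeds $1-\beta$ for large $B$.

(b) Consider the product laws with risks $\alpha-(\alpha-r)\theta_j/\epsilon$. Their sample probabilities are continuous in $\theta$, so validity also covers coordinates with $\theta_j=0$. The smooth family $q\mapsto Q_{\mu,q}$ has Fisher information $\mu/(\alpha(1-\alpha))$ at $\alpha$. With $n(r)$ observations, these experiments therefore converge to $N(\theta,I_M)$.

Along a subsequence, the selector's finitely valued output converges in law under every $\theta\in\Theta_0$. The asymptotic representation theorem states that such limit laws are the laws of a randomized statistic in the dominated limit experiment (van der Vaart, 1998, Theorem 9.3). That statistic is the required selector. □

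By Theorem 2 of Anonymous (2027), $n^\star$ is the Neyman–Pearson budget for testing $Q_{\mu,\alpha}$ against $Q_{\mu,r}$. The same Gaussian limit gives $n(r)/n^\star\to\epsilon^2/(z_\delta+z_\beta)^2$. It remains to locate the critical $\epsilon$ for large $M$.

### D.2 Equal risks

Put $\epsilon^2=t\sqrt{2/M}$ with $t>0$, and
$$\Psi_t(f)=f\,\Phi\Big(z_\beta-\frac{tf}{1-f}\Big),\qquad\Psi_t(1)=0.$$
This function is continuous on $[0,1]$. Its maximum is below $\delta$ when $t>t^\star$ and above $\delta$ when $t<t^\star$.

*Sufficiency for $t>t^\star$.* Fix $\eta>0$ with $\max\Psi_t+\eta<\delta$, and put $\eta_M=M^{-1/8}$. With bars denoting coordinate averages, take
$$K=\big\{\bar W\ge(1-\eta_M)\epsilon,\quad|W-\epsilon\mathbf 1|^2\le M+(z_\beta+\eta)\sqrt{2M}\big\}.$$
Since $\sqrt M\eta_M\epsilon\to\infty$, its probability at $\epsilon\mathbf 1$ tends to $\Phi(z_\beta+\eta)>1-\beta$.

Consider a sequence of parameters with $f_M=f(\theta)\to f$. Those with $\bar\theta<(1-2\eta_M)\epsilon$ have $\Pr_\theta(K)\to0$. For the others, Cauchy–Schwarz on the safe coordinates gives
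$$\frac{|\theta-\epsilon\mathbf 1|^2}{M\epsilon^2}\ge f_M+\frac{(f_M-2\eta_M)_+^2}{1-f_M}\longrightarrow\frac f{1-f}.$$
A noncentral $\chi^2_M$ variable increases stochastically with its noncentrality. At noncentrality $h\sqrt{2M}$, the variable $(\chi_M^2-M)/\sqrt{2M}$ converges to $N(h,1)$. Since $M\epsilon^2=t\sqrt{2M}$, we obtain $\limsup f_M\Pr_\theta(K)\le\Psi_t(f)+\eta<\delta$. Lemma 7(a) applies for large $M$.

*Necessity for $t<t^\star$.* Choose $f$ with $\Psi_t(f)>\delta$, and put $h=tf/(1-f)$. Draw the $\theta_j$ independently, equal to $0$ with probability $f$ and to $\epsilon/(1-f)$ otherwise. Then $\theta_j-\epsilon$ is $O(\epsilon)$, with mean zero and variance $h\sqrt{2/M}$.

Under $\epsilon\mathbf 1$, the variables $y_j=W_j-\epsilon$ are standard normal. The Hermite expansion of the one-coordinate mixture likelihood ratio is
$$\ell(y)=1+\frac{h(y^2-1)}{\sqrt{2M}}+R(y),$$
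where $R$ has mean zero and $L^2$ norm $O(M^{-3/4})$. Hence $\sum_j\log\ell(y_j)$ converges in law to $N(-h^2/2,h^2)$.

The event $E=\{\max_j|y_j|\le\log M\}$ has probability tending to one. On $E$, the posterior probability of $\theta_j=0$ is $fe^{-\epsilon y_j-\epsilon^2/2}/\ell(y_j)=f+o(1)$, uniformly in $j$. A selector that is valid on the prior's support must therefore satisfy
$$\delta\ge(f-o(1))\,\mathbb E_{\epsilon\mathbf 1}\Big[\mathbf 1\{E,\text{return}\}\prod_j\ell(y_j)\Big].$$
If its power is at least $1-\beta$, the expectation is at least the integral of the likelihood ratio's quantile function over $[0,1-\beta-o(1)]$. By Fatou's lemma, that integral has lower limit at least $\Phi(z_\beta-h)$. For large $M$ this contradicts $\Psi_t(f)>\delta$. Lemma 7(b) completes the first assertion of Theorem 6.

### D.3 Risks bounded above

Put $L=\log M$, with $M$ large.

*Sufficiency.* Set $\lambda=L^{3/2}/400$, $\epsilon=\log^2(4/\sqrt\delta)/\lambda$, and
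$$q(z)=\frac\delta4\cos^2\sqrt{\lambda(z-\epsilon)}.$$
This entire function is nonnegative on $\mathbb R$, at most $\delta/4$ on $[\epsilon,\infty)$, and at least one on $(-\infty,0]$.

Let $N,N'$ be independent standard normals. Put $\omega=N'+iN$ and $\hat q(u)=\mathbb Eq(u+iN)$, which is real and analytic on $\mathbb R$. Rotation invariance of $\omega$ and the mean value property give $\mathbb E\hat q(W_j)=\mathbb Eq(\theta_j+\omega)=q(\theta_j)$.

For $x\ge0$ we have $|\operatorname{Im}\sqrt{x+z}|\le\sqrt{|z|}$, and always $|\cos z|\le e^{|\operatorname{Im}z|}$. If $\theta_j\ge-3\sqrt L$, then
$$\mathbb E\hat q(W_j)^2\le\mathbb E\exp\Big(4\sqrt{\lambda(4\sqrt L+|\omega|)}\Big)\le\mathbb E\exp\Big(\frac{2L}5+\frac{\sqrt L|\omega|}{20}\Big)\le2\sqrt M.$$
Here we used $\sqrt{4+u}\le2+u/4$, then $\sqrt L|\omega|/20\le L/400+|\omega|^2/4$, and finally $\mathbb Ee^{|\omega|^2/4}=2$.

Take
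$$K=\Big\{\min_jW_j\ge-2\sqrt L,\quad\frac1M\sum_j\hat q(W_j)\le\frac\delta3\Big\}.$$
Its boundary is null because $\hat q$ is analytic and nonconstant. If some $\theta_j<-3\sqrt L$, then $\Pr_\theta(K)\le\Phi(-\sqrt L)$. Otherwise the average has variance at most $2/\sqrt M$ and mean at least $f(\theta)$. Chebyshev's inequality gives $\sup_\theta f(\theta)\Pr_\theta(K)\le\delta/2+o(1)$.

On $[\epsilon,\infty)^M$, the mean is at most $\delta/4$ and the minimum condition fails with probability at most $1/M$. Thus $\Pr_\theta(K)\to1$ uniformly there. Lemma 7(a) applies with $\epsilon^2\asymp L^{-3}$.

*Necessity.* Now set $k=\lceil44L\rceil$, $y=2\sqrt L$, and $\epsilon=\sqrt L/(4k^2)$. Let $x_0,\dots,x_k$ be the extremal points of the degree-$k$ Chebyshev polynomial, mapped to $[\epsilon,\epsilon+\sqrt L]$. Let $c_i$ be the Lagrange weights satisfying $p(0)=\sum_ic_ip(x_i)$ for all polynomials of degree at most $k$. These weights sum to one and alternate in sign, so
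$$\sum_i|c_i|=\cosh\big(k\operatorname{arccosh}(1+2\epsilon/\sqrt L)\big)\le\cosh1<2.$$
Their negative parts therefore satisfy $\sum_ic_i^-\le1/2$.

Define the signed measure
$$\nu=\Delta_0-\sum_ic_ie^{-yx_i}\Delta_{x_i}.$$
The damping factors will keep the largest observation from revealing a safe candidate. Expanding in probabilists' Hermite polynomials, all terms through degree $k$ cancel:
$$(\nu*\varphi)(u)=-\varphi(u)\sum_{m>k}\frac{\mathrm{He}_m(u-y)}{m!}\sum_ic_ix_i^m.$$
Cauchy–Schwarz gives $\int|\mathrm{He}_m(u-y)|\varphi(u)\,du\le\sqrt{m!}\,e^{y^2/2}$. Since $x_i\le2\sqrt L$ and $m!\ge(m/e)^m$,
$$\|\nu*\varphi\|_1\le2M^2\sum_{m>k}(4eL/m)^{m/2}\le2M^22^{-k}\le M^{-2}.$$

Normalize the positive and negative parts of $\nu$ to priors $\pi_+$ and $\pi_-$. The positive part has mass at least one, so the two $M$-fold Gaussian mixtures are within $1/M$ in total variation. The prior $\pi_-$ is supported on $[\epsilon,\infty)$. A selector with the required power must therefore return with probability at least $1-\beta-1/M$ under $\pi_+^{\otimes M}$.

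Under that prior, a Chernoff bound gives
$$\Pr(W_j>y)\le\int e^{y\theta-y^2/2}\pi_+(d\theta)\le\frac{3}{2M^2}.$$
When $W_j\le y$, the posterior odds against $\theta_j=0$ are $\sum_ic_i^-e^{x_i(W_j-y)-x_i^2/2}\le1/2$. The selector thus returns an unsafe index with probability at least $\frac23(1-\beta)-o(1)>\delta$. By Lemma 7(b), this $\epsilon^2\asymp L^{-3}$ is insufficient, which completes the proof of Theorem 6. □

### D.4 The remaining rows of Table 1

The lower bounds follow from Theorem 1 for one candidate and from Proposition 5, since $\kappa\asymp n^\star$ on $\mathcal A_=$.

For the upper bounds, use the conditional binomial p-values of Anonymous (2027). On $\mathcal A_\le$ they are independent, and each test's power is smallest at $r_j=r$. At level $u$ and budget $n(r)$, that power tends to $\Phi(\epsilon-z_u)$. Taking $u=\delta$ gives the fixed-sequence row.

For Bonferroni, take $u=\delta/M$. We have $\Phi(\epsilon-z_u)\ge ue^{\epsilon z_u-\epsilon^2/2}$ and $z_u\sim\sqrt{2\log M}$. With $\epsilon=C/\sqrt{\log M}$ and $C$ large, each test passes with limiting probability above $\log(1/\beta)/M$. At least one then passes with probability above $1-\beta$. □
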